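\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{numbers,sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{\textbf{Function-Preserving Neural Network Operators with Linearly Many Samples for Arbitrary Chebyshev Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
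Let $E$ be an $n$-dimensional space of real continuous functions on a compact interval whose elements change sign at most $n-1$ times, and let $g$ be any real continuous function. For every $N\ge Cn$ we construct a linear operator that uses at most $N$ point values, reproduces all of $gE$ exactly, and has norm at most $1+(Cn/N)^2$ in the uniform norm. The constant $C$ is absolute. The nodes depend on $E$ and $g$, and the weights are ReLU networks applied to the preserved functions. For trigonometric polynomials, the order $(n/N)^2$ cannot be improved by any operator of rank $N$. A second family of operators, with norm $1+O(n/N)$, also converges for every continuous function, with an estimate in terms of the modulus of continuity. The main step is to show that $O(n/\sqrt{\varepsilon})$ points determine the uniform norm on $gE$ up to relative error $\varepsilon$. This rests on an integrated Bernstein inequality valid for all such spaces. We apply the operators to the denoising of modulated signals when the sampling points can be chosen.
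\end{abstract}

\begin{keyword}
Neural network operators\sep Function preservation\sep Chebyshev systems\sep Norming sets\sep Bernstein inequality\sep Signal denoising.

\MSC[2020] 41A17\sep 41A30\sep 41A35\sep 41A50\sep 46B28.
\end{keyword}

\end{frontmatter}

\section{Introduction}

\emph{Neural network operators} (NNOs) approximate a function by combining finitely many of its values with weights built from an activation function. They go back to Cardaliaguet and Euvrard~\cite{CE}, and their quantitative theory to Anastassiou~\cite{An}. On $\D=[0,1]$, the operators of Costarelli and Spigler~\cite{CS} have the form
\[
F_m(f;v)=\frac{\sum_{j=0}^m\varrho(mv-j)\,f(j/m)}{\sum_{j=0}^m\varrho(mv-j)},
\]
where $\varrho\ge0$ is a bump obtained from a sigmoidal function. They reproduce the constants.

Operators that reproduce other prescribed functions have been studied widely since the work of King~\cite{Ki}. Aldaz, Kounchev and Render~\cite{AKR} constructed Bernstein operators on extended Chebyshev spaces that fix two functions. Recently, Saini~\cite{Sa} introduced NNOs which, apart from a small deformation of the variable, are given by $f\mapsto gF_m(f/g)$. They preserve one strictly positive function $g$, such as an exponential or a logarithm, and their norm is at most $\max g/\min g$.

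A signal model usually contains many exponentials or logarithms, and its modulating factor may vanish. Positive operators cannot preserve such a model. By Korovkin's theorem~\cite{Ko}, a positive operator fixing a Chebyshev system of three functions is the identity. We therefore ask the following question.
\begin{quote}
\emph{How many samples does an operator of norm close to $1$ need in order to preserve $n$ prescribed functions?}
\end{quote}
For an operator that fixes the constants, norm $1+\varepsilon$ means that the negative weights add up to at most $\varepsilon/2$ in absolute value, so the operator is nearly positive.

For arbitrary functions the answer is exponential in $n$, even if any fixed bound on the norm is allowed. This follows from the work of Figiel, Johnson and Schechtman~\cite{FJS}; see~\cite{KKT} for the sampling problem and~\cite{Bo} for the analogous question in $L^p$. For polynomials of degree less than $n$ on an interval, $O(n/\sqrt\varepsilon)$ samples suffice, by the inequality of Ehlich and Zeller~\cite{EZ}. Norming sets for polynomials whose size is proportional to the dimension are called optimal meshes~\cite{Kr}, and they exist on all convex bodies~\cite{DP}. On an arbitrary compact subset of the line, Fekete points give meshes of size $O(n\log n)$~\cite{BBCL}. These results use the algebraic structure of polynomials. For general Chebyshev spaces there are pointwise Bernstein-type inequalities in terms of the associated Chebyshev polynomial~\cite{BE}, but we know of no earlier bound on the number of samples that is linear in $n$.

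We show that the polynomial bound follows from the number of sign changes alone. Suppose that $E\subset C(\D)$ has dimension $n$, that its elements change sign at most $n-1$ times, and that $g\in C(\D)$. Theorem~\ref{thm:S} gives, for every $N\ge Cn$, an operator $S_N$ with at most $N$ nodes such that
\[
S_N(gh)=gh\quad(h\in E),\qquad \|S_N\|\le1+\Big(\frac{Cn}{N}\Big)^2 ,
\]
where $C$ is an absolute constant. The result covers real exponentials, logarithms together with the constants, powers with nonnegative exponents, and splines, with no restriction on the size or spacing of their parameters. It is deduced from a norming theorem (Theorem~\ref{thm:norming}), which also yields optimal polynomial meshes on every compact subset of the line, for every bounded weight. Theorem~\ref{thm:T} gives a convergent version of the operators, and Theorem~\ref{thm:sharp} shows that the order $(n/N)^2$ is optimal in general.

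The proof uses a path of equioscillating functions to place the point evaluations of $E$ in a space $\ell_1^R$. There, the length and the total turning of the resulting curve are bounded by counting sign changes of random elements of $E$ with Cauchy coefficients. Several ingredients have known ancestors. The equioscillating functions are of Zolotarev type, and comparison with them is classical~\cite{KS,BE}. Counting zeros of random functions to measure length is Crofton's method; see~\cite{EK} for the Gaussian version and~\cite{LSH} for signs of Cauchy projections. Lemma~\ref{lem:W} is a discrete form of a theorem of Saldanha, B.~Shapiro and M.~Shapiro~\cite{SSS} on zeros of Wronskians. Choosing nodes according to length plus turning is Dudley's idea~\cite{Du}. What is new is the passage to $\ell_1^R$, which lets these tools control the uniform norm with no loss depending on the dimension.

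\section{Preliminaries}

All functions are real-valued, $\D=[0,1]$, and $\|\cdot\|_\infty$ is the supremum norm on $\D$. We write $\omega(f,\cdot)$ for the modulus of continuity and $\ell_1^R$ for $\R^R$ with the norm $\|u\|_1=\sum_r|u_r|$.

A function $h$ has a \emph{weak alternation of length $k$} if there are points $x_1<\dots<x_k$ and a sign $\sigma$ such that $\sigma(-1)^jh(x_j)\ge0$ for all $j$. The alternation is \emph{strict} if all these inequalities are strict.

\begin{definition}
An $n$-dimensional space $E\subset C(\D)$ is a \emph{weak Chebyshev space} if none of its elements has a strict alternation of length $n+1$. An $n$-dimensional space of functions on an infinite subset of $\Z$ is a \emph{strict Chebyshev space} if none of its nonzero elements has a weak alternation of length $n+1$.
\end{definition}

The span of any Chebyshev system on $\D$ is a weak Chebyshev space. The next two lemmas are standard; see, e.g.,~\cite{KS}.

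\begin{lemma}\label{lem:basic}
Let $E$ be a strict Chebyshev space of dimension $n$ on $\Z$.
\begin{enumerate}
\item[(i)] Interpolation by $E$ at any $n$ points is uniquely solvable.
\item[(ii)] If $h\in E\setminus\{0\}$ vanishes at $t_1<\dots<t_{n-1}$, then $(-1)^{\#\{j:\,t_j<x\}}h(x)$ has the same strict sign at all other points $x$.
\item[(iii)] Given integers $x_1<\dots<x_M$, there is a basis $h_1,\dots,h_n$ of $E$ such that
\begin{equation}\label{eq:minors}
D_k(i):=\det\big(h_j(x_{i+l-1})\big)_{j,l=1}^k>0\qquad(1\le k\le n,\ \ 1\le i\le M-k+1).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Any $n$ zeros and one further point form a weak alternation of length $n+1$, which gives (i). Two points violating (ii) would form such an alternation together with the $t_j$.

For (iii), fix $n-1$ integers smaller than $x_1$, and let $E_k$ consist of the elements of $E$ that vanish at the first $n-k$ of them. Then $E_k$ is a strict Chebyshev space of dimension $k$ on $\{x\ge x_1\}$, and (i) and (ii) hold for it. Choose the basis so that $h_1,\dots,h_k$ span $E_k$. By (i), $D_k(i)\ne0$. By Cramer's rule, the element of $E_k$ that equals $1$ at $x_i$ and $0$ at $x_{i+1},\dots,x_{i+k-1}$ has the value $(-1)^{k-1}D_k(i+1)/D_k(i)$ at $x_{i+k}$. By (ii), the sign of $D_k(i)$ is therefore independent of $i$. It remains to choose the signs of $h_1,h_2,\dots$ in turn.
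\end{proof}

\begin{lemma}\label{lem:smooth}
Let $E\subset C(\D)$ be a weak Chebyshev space of dimension $n$, and suppose that restriction to $v_1<\dots<v_M$ is injective on $E$. Let $0<q<1$ and $w_i>0$ for $i\in\Z$. Then the functions
\begin{equation}\label{eq:smooth}
\widetilde h(i)=w_i\sum_{j=1}^Mq^{(i-j)^2}h(v_j),\qquad h\in E,
\end{equation}
form a strict Chebyshev space of dimension $n$ on $\Z$.
\end{lemma}

\begin{proof}
We have $\widetilde h(i)=w_iq^{i^2}P(q^{-2i})$, where $P(t)=\sum_jq^{j^2}h(v_j)t^j$. If $h\ne0$, Descartes' rule shows that $P$ has at most $n-1$ positive zeros, counted with multiplicity. A weak alternation of length $n+1$ would give at least $n$.
\end{proof}

We shall use the following inequality for unit vectors $u,u'$ of a normed space:
\begin{equation}\label{eq:DW}
\|su-tu'\|\ge\tfrac12\max(s,t)\,\|u-u'\|,\qquad s,t>0.
\end{equation}
Indeed, $s\|u-u'\|\le\|su-tu'\|+|s-t|\le2\|su-tu'\|$, and the same holds with $t$ in place of $s$ on the left.

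A \emph{Cauchy vector} is a random vector $a\in\R^R$ with independent standard Cauchy coordinates. For $u\ne0$, the variable $\ip au/\|u\|_1$ is again standard Cauchy. In particular, $\mathbb E\ln|\ip au|=\ln\|u\|_1$.

\begin{lemma}\label{lem:cauchy}
If $u,u'$ are unit vectors of $\ell_1^R$ and $a$ is a Cauchy vector, then
\[
\mathbb P\big(\ip au\ip a{u'}<0\big)\ge\pi^{-2}\|u-u'\|_1 .
\]
\end{lemma}

\begin{proof}
Denote the probability by $P$ and put $d=\|u-u'\|_1$. For nonzero real numbers $A,B$,
\begin{equation}\label{eq:sgn}
\int_0^\infty\ln\Big|\frac{A+tB}{A-tB}\Big|\,\frac{dt}t=\frac{\pi^2}2\sgn(AB).
\end{equation}
The integrand has constant sign, so the integral of its absolute value is $\pi^2/2$. We may therefore take $A=\ip au$, $B=\ip a{u'}$ and apply Fubini's theorem:
\[
\int_0^\infty\ln\frac{\|u+tu'\|_1}{\|u-tu'\|_1}\,\frac{dt}t=\frac{\pi^2}2(1-2P).
\]
Subtracting this from \eqref{eq:sgn} with $A=B=1$ gives
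\[
\pi^2P=\int_0^\infty\Big(\ln\frac{1+t}{\|u+tu'\|_1}+\ln\frac{\|u-tu'\|_1}{|1-t|}\Big)\frac{dt}t .
\]
Both logarithms are nonnegative, and $\|u-tu'\|_1\ge(1+t)d/4$ by \eqref{eq:DW}. The substitution $s=(t-1)/(t+1)$ has $dt/t=2\,ds/(1-s^2)$. Hence
\[
\pi^2P\ge2\int_{-d/4}^{d/4}\ln\frac d{4|s|}\,ds=d .\qedhere
\]
\end{proof}

The next lemma is the discrete form of the Wronskian bound of~\cite{SSS}. As there, the proof uses a quantity that is monotone under elementary operations on sequences of plane vectors.

\begin{lemma}\label{lem:W}
Let $E$ be a strict Chebyshev space of dimension $n\ge2$ on $\Z$, let $x_1<\dots<x_M$, and let $f,h\in E$. Put
\[
W_i=f(x_i)h(x_{i+1})-f(x_{i+1})h(x_i).
\]
Then $W_{i-1}W_i<0$ for at most $2n-4$ indices $i$.
\end{lemma}

\begin{proof}
\textbf{(i) A monotone quantity.}
Consider sequences $z=(z_1,\dots,z_M)$ in $\R^2$, $M\ge2$, whose consecutive terms are linearly independent. Let $\alpha_i\in(-\pi,\pi)\setminus\{0\}$ be the oriented angle from $z_i$ to $z_{i+1}$. A \emph{splitting} cuts the list $(\alpha_i)$ into consecutive, possibly empty, blocks, labelled alternately $+$ and $-$, so that each angle has the sign of its block. A block with sum $A$ has cost $c(A)=1+2\lfloor|A|/\pi\rfloor$. Let $P(z)$ be the least total cost of a splitting. The list $(\alpha_i)$ has at most $P(z)-1$ sign changes.

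Some optimal splitting has no empty block. Indeed, an empty block at an end can be dropped. An interior one can be removed by merging its neighbours, since $c(A+B)\le c(A)+1+c(B)$. The following statements hold whenever the new sequence again has independent consecutive terms.
\begin{enumerate}
\item[(a)] Adding a vector at the beginning increases $P$ by at most $2$. We add a block containing the new angle and, if necessary, an empty block.
\item[(b)] Inserting $z_i+z_{i+1}$ between $z_i$ and $z_{i+1}$ does not increase $P$, since it divides an angle into two angles of the same sign.
\item[(c)] Deleting a vector does not increase $P$.
\end{enumerate}
Statement (c) is clear for an end vector. Deleting an interior vector replaces two adjacent angles $\alpha,\alpha'$ by $\alpha+\alpha'$ modulo $2\pi$. Take an optimal splitting without empty blocks. If $\alpha\alpha'<0$, the two angles lie in adjacent blocks. We put $\alpha+\alpha'$ in the one with the right sign, and neither block sum grows in absolute value. If $\alpha\alpha'>0$, they lie in one block, whose sum is unchanged when $|\alpha+\alpha'|<\pi$. When $|\alpha+\alpha'|>\pi$, the new angle has the opposite sign. Let $A$ and $B$ be the sums of the angles of this block before $\alpha$ and after $\alpha'$. We replace the block by three blocks, the middle one containing only the new angle. Their cost is
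\[
c(A)+1+c(B)\le c(A+\alpha+\alpha'+B).
\]

\medskip
\noindent\textbf{(ii) Induction on the dimension.}
We claim the following for any functions $h_1,\dots,h_n$, $n\ge2$, on $M\ge2$ points that satisfy \eqref{eq:minors}. If $f,h$ are linear combinations of them whose coefficients lie outside a proper algebraic set, then $z_i=(f(x_i),h(x_i))$ has independent consecutive terms and $P(z)\le2n-3$.

Independence holds outside such a set because $D_2(i)\ne0$. If $M=2$, then $P(z)=1$. Dividing all functions by $h_1>0$ changes neither the angles nor \eqref{eq:minors}, so we may assume that $h_1=1$. If $n=2$, then $h_2$ is increasing, and $z_i$ is the image of $(1,h_2(x_i))$ under an invertible linear map. The angles then have one sign and their sum is less than $\pi$ in absolute value, so $P(z)=1$.

Let $n,M\ge3$. The differences $h_j(x_{i+1})-h_j(x_i)$, $2\le j\le n$, satisfy \eqref{eq:minors} with $n-1$ and $M-1$, since their determinants of order $k-1$ are the $D_k(i)$. By induction, $z_i'=z_{i+1}-z_i$ satisfies $P(z')\le2n-5$ outside a proper algebraic set. Start with the sequence $(z_1,z_1',\dots,z_{M-1}')$. For $i=1,\dots,M-1$ in turn, insert $z_{i+1}=z_i+z_i'$ and delete $z_i'$. Consecutive terms remain independent, and the final sequence is $z$. By (a)--(c), $P(z)\le2n-3$.

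Since $\sgn W_i=\sgn\alpha_i$, Lemma~\ref{lem:basic}(iii) now gives the assertion for a dense set of pairs $(f,h)$. Strict inequalities persist under small perturbations, so it holds for all pairs.
\end{proof}

The last lemma provides the weights of our operators.

\begin{lemma}\label{lem:section}
Let $Q\subset\R^N$ be a polytope and let $L:\R^N\to\R^n$ be linear. There is a continuous piecewise affine map $\Psi:L(Q)\to Q$ such that $L\circ\Psi$ is the identity. It is computed exactly by a ReLU network.
\end{lemma}

\begin{proof}
Triangulate $L(Q)$, choose a preimage in $Q$ for each vertex, and extend affinely to each simplex. A continuous piecewise affine function on a convex polytope is a maximum of minima of finitely many affine functions~\cite{Ov}, and $\max(s,t)=s+(t-s)_+$.
\end{proof}

\section{Function-Preserving Operators for Chebyshev Systems}

\subsection{Estimates on Finite Sets}

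In this subsection, $E$ is a strict Chebyshev space of dimension $n\ge2$ on $\Z$, and $X=\{x_1<\dots<x_M\}\subset\Z$ with $M\ge n$. We equip $E$ with the norm $\|f\|=\max_X|f|$. Let $B$ be its unit ball, and let $\delta_i\in E^*$ be evaluation at $x_i$. We call $f\in B$ \emph{oscillating} if it takes the values $1$ and $-1$ alternately at some $n-1$ points of $X$.

\begin{lemma}\label{lem:path}
There are $f_0,\dots,f_R\in B$ with $f_R=-f_0$ such that
\begin{enumerate}
\item[(i)] every function on each segment $[f_{r-1},f_r]$ is oscillating;
\item[(ii)] $\sum_{r=1}^R|f_r(x_i)-f_{r-1}(x_i)|\le2\|\delta_i\|$ for every $i$;
\item[(iii)] $\max_r|\phi(f_r)|=\|\phi\|$ for every $\phi\in\spn(\delta_i,\delta_{i+1})$ and every $i<M$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{The starting point.}
Fix an integer $x_0<x_1$, and let $f_0$ maximize $f(x_0)$ over $B$. By linear programming duality and Carath\'eodory's theorem, evaluation at $x_0$ is a positive combination of at most $n$ functionals $f_0(x_i)\delta_i$ with $|f_0(x_i)|=1$. By Lemma~\ref{lem:basic}(i), exactly $n$ are needed. For any points $\xi_1<\dots<\xi_n$ of $X$, Lagrange interpolation and Lemma~\ref{lem:basic}(ii) give
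\begin{equation}\label{eq:lagr}
f(x_0)=\sum_{j=1}^n(-1)^{j-1}c_jf(\xi_j)\quad(f\in E),\qquad\text{with all }c_j>0.
\end{equation}
Hence $f_0(\xi_j)=(-1)^{j-1}$ for some $\xi_1<\dots<\xi_n$ in $X$. Choose these points successively as far to the left as possible.

Suppose that $f\in B$ satisfies $f(\xi_j')=(-1)^{j-1}$ at points $\xi_1'<\dots<\xi_n'$ of $X$. Formula \eqref{eq:lagr} for these points and the maximality of $f_0(x_0)$ force $f_0(\xi'_j)=(-1)^{j-1}$. Therefore
\begin{equation}\label{eq:unique}
f=f_0\qquad\text{and}\qquad\xi_j'\ge\xi_j\quad(1\le j\le n).
\end{equation}

\medskip
\noindent\textbf{Proof of (i).}
We maintain $f\in B$ and points $t_1<\dots<t_{n-1}$ of $X$ with $f(t_j)=(-1)^j$. Initially $f=f_0$ and $t_j=\xi_{j+1}$. Put $t_0=-\infty$ and $t_n=\infty$. By Lemma~\ref{lem:basic}, there is $d\in E$ that vanishes at $t_1,\dots,t_{n-1}$ and has the strict sign $(-1)^j$ on $(t_{j-1},t_j)$ for $1\le j\le n$. Replace $f$ by $f+sd$, where $s\ge0$ is the largest number with $f+sd\in B$. This is the next term of the sequence, and all functions on the segment traversed are oscillating.

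By the maximality of $s$, the new function equals $(-1)^j$ at some $x\in X\cap(t_{j-1},t_j)$, for some $j$. If $j<n$, replace $t_j$ by $x$ and repeat. Each replacement decreases $t_1+\dots+t_{n-1}$, so eventually $j=n$, and then we stop. At that moment \eqref{eq:unique} applies to $-f$ and the points $t_1,\dots,t_{n-1},x$. Thus $f=-f_0$ and $t_j\ge\xi_j$.

\medskip
\noindent\textbf{Proof of (ii).}
Each $t_j$ moves only to the left, so it stays in $[\xi_j,\xi_{j+1}]$ throughout. For fixed $x\in X$, the number $\#\{1\le j<n:t_j<x\}$ therefore changes at most once. This number determines the sign of $d(x)$ whenever $d(x)\ne0$. Hence $r\mapsto f_r(x)$ is monotone in one direction up to some index $r_0$ and in the other direction afterwards. Since $f_R=-f_0$, its total variation equals $2|f_{r_0}(x)|$.

\medskip
\noindent\textbf{Proof of (iii).}
Let $Af=(f(x_i),f(x_{i+1}))$. Then $A(B)$ is a symmetric convex body in $\R^2$. Suppose that $f$ is oscillating and that $Af$ is an interior point of $A(B)$. Then $Af=Af'$ for some $f'\in E$ with $\|f'\|<1$. The function $f-f'$ alternates strictly at $n-1$ points of $X$ and vanishes at two neighbouring points of $X$. This is a weak alternation of length $n+1$ of a nonzero function, which is impossible.

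Thus $A$ maps our path to a path in the boundary of $A(B)$ that joins two opposite points. This path and its negative cover the whole boundary. So $\|\phi\|$ is the maximum of $|\phi|$ along our path, and this maximum is attained at some $f_r$.
\end{proof}

Define a linear map $U:E^*\to\ell_1^R$ by
\[
U\phi=\tfrac12\big(\phi(f_r-f_{r-1})\big)_{r=1}^R .
\]
For $a\in\R^R$ we have $\ip a{U\phi}=\phi(f^a)$, where $f^a=\frac12\sum_ra_r(f_r-f_{r-1})\in E$. If the first $r$ coordinates of $a$ are $1$ and the others are $-1$, then $f^a=f_r$. Lemma~\ref{lem:path} therefore gives
\begin{equation}\label{eq:U}
\|U\delta_i\|_1=\|\delta_i\|,\qquad\|U\phi\|_1\ge\|\phi\|\quad\text{for }\phi\in\spn(\delta_i,\delta_{i+1}).
\end{equation}
In particular, $u_i=U\delta_i/\|\delta_i\|$ is a unit vector, and $u_i,u_{i+1}$ are linearly independent.

\begin{lemma}\label{lem:length}
We have
\[
\sum_{i=1}^{M-1}\Big\|\frac{\delta_{i+1}}{\|\delta_{i+1}\|}-\frac{\delta_i}{\|\delta_i\|}\Big\|\le\sum_{i=1}^{M-1}\|u_{i+1}-u_i\|_1\le\pi^2(n-1).
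\]
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:U}. For every $a$, the sequence $\ip a{u_i}=f^a(x_i)/\|\delta_i\|$ has at most $n-1$ sign changes. Let $a$ be a Cauchy vector, take expectations, and apply Lemma~\ref{lem:cauchy}.
\end{proof}

The length bound controls first differences. To obtain a quadratic error, we also bound the total turning of the curve $(u_i)$.

\begin{lemma}\label{lem:finite}
For $0<\tau\le1$ there is a set $Y\subset X$ with $|Y|\le3200\,n/\tau$ such that
\[
\max_Y|f|\ge(1-\tau^2)\|f\|,\qquad f\in E.
\]
\end{lemma}

\begin{proof}
A nonzero function can attain its norm only at a point with $\|\delta_i\|=1$. Deleting the other points does not change the norm, and it leaves at least $n$ points. We may thus assume that $\|\delta_i\|=1$ for all $i$, and we carry out the constructions above for this reduced set.

\medskip
\noindent\textbf{(i) Short arcs.}
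Classify the indices $i$ by the integer part of $2\sum_{j<i}\|u_{j+1}-u_j\|_1$. By Lemma~\ref{lem:length}, this gives at most $2\pi^2n$ intervals of indices, which we call \emph{arcs}. Within an arc, the polygon with vertices $u_i$ has length at most $1/2$.

For each arc $J$, choose $\zeta\in[-1,1]^R$ with $\ip\zeta{u_i}=1$ for one index $i\in J$. Then $1/2\le\ip\zeta{u_i}\le1$ throughout $J$. Put $p_i=u_i/\ip\zeta{u_i}$. For indices in $J$,
\[
1\le\|p_i\|_1\le2,\qquad0<\|p_{i+1}-p_i\|_1\le6\|u_{i+1}-u_i\|_1 .
\]
So the polygon with vertices $p_i$, $i\in J$, has length at most $3$. Define
\[
\eta_i=\frac{p_{i+1}-p_i}{\|p_{i+1}-p_i\|_1},\qquad\theta_i=\|\eta_i-\eta_{i-1}\|_1,\qquad\Theta_J=\sum_i\theta_i,
\]
where the sum is over the interior indices of $J$. Note that $\ip\zeta{\eta_i}=0$.

\medskip
\noindent\textbf{(ii) Total turning.}
We claim that
\begin{equation}\label{eq:turn}
\sum_J\Theta_J\le144\pi^2n .
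\end{equation}
Let $a,b$ be independent Cauchy vectors, and form the numbers $W_i$ of Lemma~\ref{lem:W} for the pair $(f^a,f^b)$. Fix an interior index $i$ of an arc, and put
\[
w=\eta_{i-1}-\frac{\ip a{\eta_{i-1}}}{\ip a{p_i}}\,p_i,\qquad
w'=\eta_i-\frac{\ip a{\eta_i}}{\ip a{p_i}}\,p_i .
\]
Then $W_{i-1}$ and $W_i$ are positive multiples of $\ip a{p_i}\ip bw$ and $\ip a{p_i}\ip b{w'}$, respectively. The linear map $y\mapsto y-\ip\zeta y\,p_i$ has norm at most $3$ on $\ell_1^R$, and it sends $w,w'$ to $\eta_{i-1},\eta_i$. By \eqref{eq:DW},
\[
\Big\|\frac w{\|w\|_1}-\frac{w'}{\|w'\|_1}\Big\|_1
\ge\frac13\Big\|\frac{\eta_{i-1}}{\|w\|_1}-\frac{\eta_i}{\|w'\|_1}\Big\|_1
\ge\frac{\theta_i}{6\|w\|_1}.
\]
Each of the events $|\ip a{\eta_{i-1}}|>\sqrt3$ and $|\ip a{p_i}|<\|p_i\|_1/\sqrt3$ has probability $1/3$. Outside their union, $\|w\|_1\le4$. Applying Lemma~\ref{lem:cauchy} to $b$, conditionally on $a$, we obtain
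\[
\mathbb P(W_{i-1}W_i<0)\ge\frac13\cdot\frac{\theta_i}{24\pi^2}.
\]
By Lemma~\ref{lem:W}, these probabilities add up to at most $2n-4$. This proves \eqref{eq:turn}.

\medskip
\noindent\textbf{(iii) Choice of the nodes.}
Fix an arc $J$. Parametrize its polygon by $\ell_1$ arc length as $p(t)$, with $p(t_i)=p_i$. For $a\in[-1,1]^R$, put
\[
\psi_a(t)=\ip a{p(t)}+\sum_i\theta_i(t-t_i)_+,\qquad
\nu(t)=\|p(t)\|_1+\sum_i\theta_i(t-t_i)_+ .
\]
At $t_i$, the slope of $\psi_a$ jumps by $\ip a{\eta_i-\eta_{i-1}}+\theta_i\ge0$. So each $\psi_a$ is convex, and hence so is $\nu=\max_a\psi_a$. The slopes of $\nu$ lie in $[-1,1+\Theta_J]$.

Select the last index of $J$. Classify the other indices by the integer part of $(t_i+\nu'_+(t_i))/\tau$, and select the first and last index of each class. There are at most $2+(5+\Theta_J)/\tau$ classes, so we select at most $(15+2\Theta_J)/\tau$ indices in $J$. Let $Y$ consist of the selected points of all arcs. By \eqref{eq:turn},
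\[
|Y|\le(30+288)\pi^2n/\tau\le3200\,n/\tau .
\]

If $i\in J$ is not selected, there are selected indices $j<i<l$ in its class. Thus $t_l-t_j\le\tau$ and $\nu_+'(t_l)-\nu_+'(t_j)\le\tau$. Suppose that $a\in[-1,1]^R$ and $\ip a{u_i}=1$. Then $\psi_a\le\nu$, with equality at $t_i$. A supporting line of $\psi_a$ at $t_i$ therefore also supports $\nu$ there, and on $[t_j,t_l]$ it lies within $\tau^2$ of $\nu$. Hence $\nu-\psi_a\le\tau^2$ on this interval. Since $(\nu-\psi_a)(t_j)=\|p_j\|_1(1-\ip a{u_j})$, and likewise for $l$, we conclude that
\begin{equation}\label{eq:near}
\ip a{u_j}\ge1-\tau^2,\qquad\ip a{u_l}\ge1-\tau^2 .
\end{equation}

\medskip
\noindent\textbf{(iv) Comparison.}
Let $f\in E$ satisfy $\|f\|=1=f(x_i)$. If $i$ is selected, there is nothing to prove. Otherwise take $j<i<l$ as above. By Lemma~\ref{lem:path}(iii), some $s=\pm f_r$ satisfies $s(x_i)=1$. We have $s=f^a$ with $a\in\{-1,1\}^R$. Thus $s\ge1/2$ on the arc containing $i$, and $s(x_j),s(x_l)\ge1-\tau^2$ by \eqref{eq:near}.

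The function $s$ is oscillating, and we may assume that $x_i$ is one of its $n-1$ alternation points. If it is not, adjoin it and remove a neighbouring alternation point where $s=1$. If there is no such neighbour, then $x_i$ lies at one end of the list, and we remove the point at the other end. The alternation points next to $x_i$ have value $-1$, so all alternation points other than $x_i$ lie outside $[x_j,x_l]$.

Since $\|f\|=1$, the function $s-f$ alternates weakly at these $n-1$ points, with the signs of $s$. It vanishes at $x_i$. If it were positive at both $x_j$ and $x_l$, replacing $x_i$ by the three points $x_j,x_i,x_l$ would give a weak alternation of length $n+1$ of a nonzero function. Therefore $f(x_j)\ge s(x_j)$ or $f(x_l)\ge s(x_l)$, and so $\max_Y|f|\ge1-\tau^2$.
\end{proof}

For $n=1$, all the functionals $\delta_i/\|\delta_i\|$ coincide and one point is norming. So the bound on the first sum in Lemma~\ref{lem:length}, and Lemma~\ref{lem:finite}, hold in that case too.

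\subsection{Norming Sets and a Bernstein Inequality}

We now return to the interval. For a bounded function $g$ on $\D$, we give $V=gE=\{gh:h\in E\}$ the norm $\|\cdot\|_\infty$. Let $\delta_v\in V^*$ be evaluation at $v$, and put
\[
e(v)=\sgn g(v)\,\frac{\delta_v}{\|\delta_v\|}\qquad\text{whenever }\delta_v\ne0 .
\]

\begin{theorem}\label{thm:norming}
Let $E\subset C(\D)$ be a weak Chebyshev space of dimension $n$, let $g:\D\to\R$ be bounded, and let $V=gE$.
\begin{enumerate}
\item[(i)] For $0<\varepsilon<1$ there is a set $Y\subset\D$ with $|Y|\le5000\,n/\sqrt\varepsilon$ such that
\[
\max_Y|f|\ge(1-\varepsilon)\|f\|_\infty,\qquad f\in V.
\]
\item[(ii)] For any points $s_1<\dots<s_k$ at which $e$ is defined,
\[
\sum_{i=1}^{k-1}\|e(s_{i+1})-e(s_i)\|_{V^*}\le\pi^2(n-1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since the unit sphere of $V$ is compact, there is a finite set $X_0=\{v_1<\dots<v_M\}$ with $\max_{X_0}|f|\ge(1-\varepsilon/2)\|f\|_\infty$ for all $f\in V$. Enlarge it so that restriction to $X_0$ is injective on $E$ and, for (ii), so that it contains the $s_i$. For $\eta>0$, apply Lemma~\ref{lem:smooth} with $w_i=|g(v_i)|+\eta$ for $1\le i\le M$ and $w_i=1$ otherwise. Take $X=\{1,\dots,M\}$.

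\medskip
\noindent\textbf{(i)}
Lemma~\ref{lem:finite} with $\tau^2=\varepsilon/2$ gives, for each $q$ and $\eta$, a subset of $X$ of size at most $3200\sqrt2\,n/\sqrt\varepsilon$. The same subset occurs along some sequence $(q,\eta)\to(0,0)$. Along it, $\widetilde h(i)\to|g(v_i)|h(v_i)$ for all $h\in E$ and $i\in X$. The corresponding set $Y\subset X_0$ therefore satisfies
\[
\max_Y|gh|\ge(1-\varepsilon/2)\max_{X_0}|gh|\ge(1-\varepsilon)\|gh\|_\infty .
\]

\noindent\textbf{(ii)}
By the triangle inequality, the bound of Lemma~\ref{lem:length} also holds for the subsequence of indices that correspond to the $s_i$. Let $q\to0$. We obtain the bound for the functionals $h\mapsto h(s_i)$ on $E$, normalized and measured in the norm dual to $\max_{X_0}(|g|+\eta)|h|$.

Since $g(s_i)\ne0$, these functionals may be viewed as the elements $\delta_{s_i}/g(s_i)$ of $V^*$. As $\eta\downarrow0$, the unit balls increase, and their union contains every $h$ with $\max_{X_0}|gh|<1$. So on $V^*$ the dual norms converge to the norm dual to $\max_{X_0}|f|$. That norm differs from the norm of $V^*$ by a factor of at most $(1-\varepsilon/2)^{-1}$. Letting $\varepsilon\to0$ completes the proof.
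\end{proof}

Part (ii) is an integrated form of Bernstein's inequality.

\begin{corollary}\label{cor:bern}
If a weak Chebyshev space $E\subset C^1(\D)$ of dimension $n$ contains the constants, then
\[
\int_0^1\sup\big\{|h'(v)|:h\in E,\ \|h\|_\infty\le1\big\}\,dv\le\pi^2(n-1).
\]
\end{corollary}

\begin{proof}
Take $g=1$. Then $e(v)=\delta_v$ is a $C^1$ curve in $E^*$, and the integral is its length.
\end{proof}

\begin{corollary}\label{cor:mesh}
Let $K\subset\R$ be compact and nonempty, let $w$ be a bounded function on $K$, and let $0<\varepsilon<1$. There is $Y\subset K$ with $|Y|\le5000\,n/\sqrt\varepsilon$ such that $\max_Y|wP|\ge(1-\varepsilon)\sup_K|wP|$ for every real polynomial $P$ of degree less than $n$.
\end{corollary}

\begin{proof}
Rescale $K$ into $\D$, and take $g=w$ on $K$ and $g=0$ elsewhere. Any node outside $K$ can be replaced by an arbitrary point of $K$.
\end{proof}

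\subsection{The Operators}

From now on, $g$ is continuous. Fix a basis $h_1,\dots,h_n$ of $E$, and put
\[
\gamma(v)=\big(g(v)h_1(v),\dots,g(v)h_n(v)\big).
\]
A \emph{network} will mean a continuous piecewise affine map on a polytope, as in Lemma~\ref{lem:section}. We first obtain operators with the smallest possible order of the norm.

\begin{theorem}\label{thm:S}
Let $E\subset C(\D)$ be a weak Chebyshev space of dimension $n$, let $g\in C(\D)$, and let $C=10^4$. For every $N\ge Cn$, there are a set $Y\subset\D$ of at most $N$ nodes and a network $\Psi=(\Psi_y)_{y\in Y}$ such that
\begin{equation}\label{eq:S}
S_N(f;v)=\sum_{y\in Y}\Psi_y(\gamma(v))\,f(y)
\end{equation}
defines a linear operator on $C(\D)$ satisfying
\[
S_N(gh)=gh\quad(h\in E),\qquad\|S_N\|\le1+\Big(\frac{Cn}N\Big)^2 .
\]
\end{theorem}

\begin{proof}
Take $Y$ from Theorem~\ref{thm:norming}(i) with $\varepsilon=(5000\,n/N)^2\le1/4$. By the Hahn--Banach theorem, every $\phi\in V^*$ has a representation
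\begin{equation}\label{eq:HB}
\phi=\sum_{y\in Y}\beta_y\delta_y,\qquad\|\beta\|_1\le\frac{\|\phi\|}{1-\varepsilon}.
\end{equation}
Let $Q=\{\beta\in\R^Y:\|\beta\|_1\le(1-\varepsilon)^{-1}\}$ and $L\beta=\sum_y\beta_y\gamma(y)$. Applying \eqref{eq:HB} to $\delta_v$ shows that $\gamma(v)\in L(Q)$ for all $v$. Take $\Psi$ from Lemma~\ref{lem:section}. The weights in \eqref{eq:S} are continuous, and the identity $L\Psi(\gamma(v))=\gamma(v)$ is the reproduction property. Finally, $\|S_N\|\le(1-\varepsilon)^{-1}\le1+4\varepsilon$.
\end{proof}

Next, we localize the construction so that it converges for every continuous function. Let $\varrho(t)=(1-|t|)_+$, which is the difference of two shifted ramp sigmoids. Then $\sum_{k=0}^m\varrho(mv-k)=1$ on $\D$.

\begin{theorem}\label{thm:T}
Let $E\subset C(\D)$ be a weak Chebyshev space of dimension $n$, and let $g\in C(\D)$. For every $m\ge n$, there are a set $Y$ of at most $10^4m$ nodes and networks $\Psi^{(0)},\dots,\Psi^{(m)}$ such that the operator
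\begin{equation}\label{eq:T}
T_m(f;v)=\sum_{k:\,|mv-k|<1}\varrho(mv-k)\sum_{y\in Y}\Psi^{(k)}_y(\gamma(v))\,f(y)
\end{equation}
on $C(\D)$ reproduces $gE$, has norm at most $1+4n/m$, and satisfies
\[
\|T_mf-f\|_\infty\le\inf_{h\in E}\Big\{\omega\Big(f-gh,\frac2m\Big)+\frac{4n}m\|f-gh\|_\infty\Big\},\qquad f\in C(\D).
\]
In particular, $T_mf\to f$ uniformly for every $f\in C(\D)$.
\end{theorem}

\begin{proof}
\textbf{(i) Nodes.}
Put $\tau=n/m$, and divide $\D$ into the cells $[l/m,(l+1)/m)$, the last one being closed. At points where $\delta_v\ne0$, write $\delta_v=A(v)e(v)$ with $|A(v)|\le1$, and let $\ell(v)$ be the total variation of $e$ up to $v$. The function $\ell$ is nondecreasing, and $\ell\le\pi^2n$ by Theorem~\ref{thm:norming}(ii).

Classify these points by their cell and by $\lfloor\ell(v)/\tau\rfloor$. Both labels are nondecreasing in $v$, so there are at most $m+\pi^2m+1\le12m$ nonempty classes. On each class, $e$ has diameter at most $\tau$. In each class choose nodes $y,z$ with
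\[
A(y)\le\inf A+\tau,\qquad A(z)\ge\sup A-\tau,
\]
the infimum and supremum being taken over the class. In each cell that contains a point with $\delta_v=0$, choose one such point as a node. Finally, add the set given by Theorem~\ref{thm:norming}(i) for $\varepsilon=1/2$. The total number of nodes is at most $25m+5000\sqrt2\,n\le10^4m$.

\medskip
\noindent\textbf{(ii) Weights.}
For $v$ in a class with nodes $y,z$, there is $t\in[0,1]$ with $|A(v)-tA(y)-(1-t)A(z)|\le\tau$. Hence
\[
\|\delta_v-t\delta_y-(1-t)\delta_z\|\le2\tau .
\]
If $\delta_v=0$, the same holds with $y=z$ equal to the corresponding node of its cell. By \eqref{eq:HB} with $\varepsilon=1/2$, the remainder is a combination of evaluations at nodes whose coefficients have $\ell_1$ norm at most $4\tau$.

Let $Q_k\subset\R^Y$ be the polytope of all vectors $\alpha+\beta$, where $\alpha$ is a probability vector supported in $[(k-1)/m,(k+1)/m]$ and $\|\beta\|_1\le4\tau$. With $L$ as in the previous proof, we have shown that $\gamma(v)\in L(Q_k)$ whenever $|mv-k|<1$. Take $\Psi^{(k)}$ from Lemma~\ref{lem:section}. These maps are bounded and continuous, so the weights in \eqref{eq:T} are continuous.

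\medskip
\noindent\textbf{(iii) Estimates.}
For fixed $v$, the value $T_m(f;v)$ is a convex combination of sums $\sum_y(\alpha_y+\beta_y)f(y)$. Each sum equals $f(v)$ when $f\in gE$. For general $f$, it is at most $(1+4\tau)\|f\|_\infty$ in absolute value, and it differs from $f(v)$ by at most $\omega(f,2/m)+4\tau\|f\|_\infty$. Applying the last bound to $f-gh$ completes the proof.
\end{proof}

The two special cases considered in~\cite{Sa} now extend to any number of functions.

\begin{corollary}[Logarithmic preservation]
Let $\mu_1,\dots,\mu_{n-1}>0$ be distinct. For $N\ge10^4n$, an operator \eqref{eq:S} with at most $N$ nodes and norm at most $1+(10^4n/N)^2$ preserves $1$ and all the functions $\ln(1+\mu_j+v)$.
\end{corollary}

\begin{proof}
The derivative of a nonconstant linear combination is a rational function whose numerator has degree at most $n-2$. By Rolle's theorem, the span is a weak Chebyshev space. Apply Theorem~\ref{thm:S} with $g=1$.
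\end{proof}

\begin{corollary}[Exponential preservation]
Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers. For $N\ge10^4n$, an operator \eqref{eq:S} with at most $N$ nodes and norm at most $1+(10^4n/N)^2$ preserves all the functions $e^{\lambda_jv}$. The same statement holds for the powers $v^{\lambda_j}$ if all $\lambda_j\ge0$.
\end{corollary}

\begin{proof}
Both spans are weak Chebyshev spaces, by Descartes' rule for real exponents.
\end{proof}

\section{Sharpness of the Estimates}

Let $n=2k+1\ge3$, and let $\mathcal T_k$ be the space of trigonometric polynomials of period $1$ and degree at most $k$. It is a weak Chebyshev space of dimension $n$ on $\D$. By the classical Bernstein inequality, the integral in Corollary~\ref{cor:bern} equals $2\pi k=\pi(n-1)$ for this space. So the constant in Theorem~\ref{thm:norming}(ii) is within a factor $\pi$ of the best possible.

The same space shows that the order in Theorem~\ref{thm:S} is optimal, even if point values are replaced by arbitrary linear measurements. The argument is of the usual Korovkin type.

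\begin{theorem}\label{thm:sharp}
Let $n=2k+1\ge3$. If a bounded linear operator $T$ on $C(\D)$ has rank at most $N$ and reproduces $\mathcal T_k$, then
\[
\|T\|\ge1+\frac{n^2-1}{48(N+1)^2}.
\]
\end{theorem}

\begin{proof}
Necessarily $N\ge n$. Put
\[
d=\frac1{4(N+1)},\qquad\Delta=\frac{n^2-1}{24(N+1)^2},\qquad D(t)=\frac1n\sum_{|j|\le k}\cos2\pi jt=\frac{\sin\pi nt}{n\sin\pi t}.
\]
The function $D$ decreases on $[0,1/n]$, and $|D|\le1/2$ on $[1/n,1/2]$. Since $1-\cos2\pi s\ge8s^2$ for $|s|\le1/2$, we have $1-D(d)\ge8d^2(n^2-1)/12=\Delta$. Thus $1-D\ge\Delta$ on $[d,1-d]$.

For $0\le i\le N$, let $v_i=i/(N+1)$. Choose continuous $1$-periodic functions $0\le\varphi_i\le1$ with disjoint supports, such that $\varphi_i=1$ within distance $d$ of $v_i$. Some nonzero linear combination $f$ of them satisfies $Tf=0$. After scaling, $\|f\|_\infty=1$, and $f=1$ within distance $d$ of some $v_i$, modulo $1$. Then
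\[
H=\frac2\Delta\big(1-D(\cdot-v_i)\big)-(1-f)
\]
satisfies $0\le H\le4/\Delta$ and $(TH)(v_i)=-1$. So $H-2/\Delta$ has norm at most $2/\Delta$, while its image under $T$ takes the value $-1-2/\Delta$. Hence $\|T\|\ge1+\Delta/2$.
\end{proof}

By the proof of Theorem~\ref{thm:S}, it follows that the order $n/\sqrt\varepsilon$ in Theorem~\ref{thm:norming}(i) is also optimal for $\mathcal T_k$.

\section{Application: Denoising of Modulated Signals}

Consider a signal close to a product $gh$, where $g\in C(\D)$ is known and $h$ is an unknown element of a weak Chebyshev space $E$. For example, $g$ may be a rapidly oscillating carrier and $h$ an envelope made of $n$ exponentials with known rates. Alternatively, $g$ may be an envelope with zeros, such as the function $\sin2\pi v$ in~\cite{Sa}, and $h$ a trigonometric polynomial. In~\cite{Sa} that envelope is replaced by a strictly positive function to keep the operator stable. The operators \eqref{eq:S} can use $g$ itself.

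\begin{theorem}\label{thm:noise}
Let $E\subset C(\D)$ be a weak Chebyshev space of dimension $n$, let $g\in C(\D)$, and let $m\ge N=10^4n$. Suppose that $f\in C(\D)$ is observed $\lfloor m/N\rfloor$ times at each node of $S_N$, with independent centred Gaussian errors of variance $\sigma^2$. Let $\widehat f$ be obtained by inserting the averages of these observations into \eqref{eq:S}. Then
\[
\mathbb E\|\widehat f-f\|_\infty\le3\dist(f,gE)+4\sigma\sqrt{\frac{N\ln(2N)}m},
\]
where the distance is taken in the uniform norm. If $f\in gE$, then $\widehat f$ is unbiased.
\end{theorem}

\begin{proof}
Since $S_N$ reproduces $gE$ and $\|S_N\|\le2$, we have $\|S_Nf-f\|_\infty\le3\dist(f,gE)$. The absolute values of the weights in \eqref{eq:S} add up to at most $2$, so $\|\widehat f-S_Nf\|_\infty$ is at most twice the largest absolute value of the averaged errors. There are at most $N$ averaged errors, each Gaussian with variance at most $2\sigma^2N/m$. The expected maximum of their absolute values is therefore at most $2\sigma\sqrt{N\ln(2N)/m}$. Unbiasedness follows from $\mathbb E\widehat f=S_Nf$.
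\end{proof}

For signals in $gE$, at most $m$ suitably placed observations thus give an expected uniform error of order at most $\sigma\sqrt{n\ln(2n)/m}$. The constant does not depend on the frequency, the zeros or the range of $g$.

\section{Conclusion}

Every $n$-dimensional weak Chebyshev space on an interval, multiplied by any continuous function, is preserved by an operator with $O(n/\sqrt\varepsilon)$ samples and norm at most $1+\varepsilon$, for $0<\varepsilon\le1$. Up to an absolute constant, no such space needs more samples than the trigonometric polynomials of comparable dimension. A localized version of the operators converges for all continuous functions, with an error estimate whose constants are also absolute.

The nodes depend on the preserved space, and our bounds concern their number. We have not estimated the size of the networks that compute the weights, nor optimized the constants. Two further questions are left open. One is whether Theorem~\ref{thm:S} has a Kantorovich-type analogue in $L^p$. The other is whether every such space admits exactly $\dim(gE)$ interpolation nodes with Lebesgue constant $O(\log(2n))$.

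\end{document}
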